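# On the Limits of the Pairs Bootstrap for Bootstrap-Tuned Lasso Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified pairs bootstrap of Camponovo (2014) is consistent for the Lasso and the adaptive Lasso in heteroscedastic regression when the penalty is a suitable deterministic sequence. It is implemented with the penalty that minimizes the bootstrap mean squared error. We show that the validity of its Euclidean confidence balls does not extend to this implementation. Throughout, the distribution and the number $p$ of regressors are held fixed while the sample size tends to infinity. For the Lasso with a deterministic threshold, we construct a model with tied optimal penalties whose limiting coverage is arbitrarily close to zero. For the adaptive Lasso, arbitrarily weak heteroscedasticity is enough. Suppose that the conditional error variances differ by a factor of at most $1+\delta$, and that the condition number of the design is at most a fixed $K>1$. As $p$ grows, the worst limiting coverage tends to the nominal level if $\delta\log p\to0$, and to zero (along even $p$) if $\delta\log p\to\infty$. Without the bound $K$, failure occurs as soon as $\delta^4p\to\infty$. In the same examples, every tuning rule whose asymptotic risk matches that of the best constant penalty selects irrelevant regressors and gives coverage close to one. Finally, when the score covariance is nonsingular, measuring the bootstrap error in the prediction norm restores validity for the adaptive Lasso.

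AMS (2000) Subject Classification: Primary: 62J07; Secondary: 62G09, 62E20.

Keywords: Lasso Estimators, Pairs Bootstrap, Tuning Parameter, Heteroscedasticity.

## 1 Introduction

### 1.1 Background and Results

Let $(y_t,x_t)$, $t=1,\dots,n$, follow the regression model

$$y_t=x_t'\beta+\epsilon_t,\qquad \beta\in\mathbb R^p. \tag{1}$$

Write $\hat\beta^{LS}$ for the least squares estimator and $\hat C=n^{-1}\sum_t x_tx_t'$. A star marks quantities computed from $n$ pairs drawn from the sample with replacement. The Lasso and the adaptive Lasso estimators $\hat\beta(\lambda)$ minimize $\sum_t(y_t-u'x_t)^2$ plus, respectively,

$$\lambda\sum_i|u_i|\qquad\text{and}\qquad\lambda\sum_i|u_i|/|\hat\beta^{LS}_i|.$$

Camponovo (2014) defines bootstrap versions $\tilde\beta^*(\lambda)$ that minimize $\sum_t(y_t^*-u'x_t^*)^2$ plus, respectively,

$$\lambda\sum_i\big|u_i-\hat\beta_i^{LS}\,\mathbb I(|\hat\beta_i^{LS}|\le a_n)\big|\qquad\text{and}\qquad\lambda\sum_i\frac{\big|u_i-\hat\beta_i^{LS}\,\mathbb I(\hat\beta_i(\lambda)=0)\big|}{|\hat\beta_i^{LS*}|}.$$

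Here $a_n\to0$ and $\sqrt n\,a_n/\log n\to\infty$. Put

$$T_n(\lambda)=\sqrt n(\hat\beta(\lambda)-\beta),\qquad T_n^*(\lambda)=\sqrt n(\tilde\beta^*(\lambda)-\hat\beta^{LS}).$$

His Theorems 2.1 and 3.1 show that the bootstrap law of $T_n^*(\lambda_n)$ consistently estimates the law of $T_n(\lambda_n)$ for deterministic $\lambda_n$. For the Lasso they require that $\lambda_n/\sqrt n$ converge. For the adaptive Lasso they require that $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$.

The method recommended in his Remarks 4 and 6, and used in all his simulations, has one more step. For a fixed $\Lambda>0$, it takes

$$\hat\lambda_n\in\arg\min_{0\le\lambda\le\Lambda\sqrt n}\phi_n(\lambda),\qquad\phi_n(\lambda)=E^*\|T_n^*(\lambda)\|^2. \tag{2}$$

It then reports the ball $I_n(\hat\lambda_n)$, where

$$I_n(\lambda)=\{u:\sqrt n\,\|u-\hat\beta(\lambda)\|\le r_n(\lambda)\}, \tag{3}$$

$r_n(\lambda)$ is the bootstrap $\alpha$-quantile of $\|T_n^*(\lambda)\|$, and $\alpha\in(0,1)$ is the nominal coverage. We ask how far the two consistency theorems can be extended to (2) and (3).

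For the Lasso, we show that the limiting coverage can be arbitrarily small (Theorem 2.1). The mean squared error can have any number of global minima in $\lambda$. With skewed errors, (2) picks a minimum at which the realized error is unusually large.

Our main results concern the adaptive Lasso. Under homoscedasticity, (2) gives a diverging penalty and a valid ball. Under heteroscedasticity, a bounded penalty can have smaller risk than least squares on the true support, and the bootstrap misjudges which bounded penalties do so. Let the conditional error variances differ by a factor of at most $1+\delta$. Over designs with bounded condition number, the method breaks down at dimension $\exp(\Theta(1/\delta))$. Theorem 3.1 gives the examples, together with an obstruction that applies to every risk-optimal tuning rule. Theorem 3.2 gives the matching validity bound. Theorem 3.3 shows how to repair the criterion.

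### 1.2 Contributions to the Literature

Choosing the penalty by bootstrap mean squared error goes back to Hall, Lee and Park (2009) and Chatterjee and Lahiri (2011), who work with homoscedastic errors. The heteroscedastic validity theorems of Camponovo (2014) and Das and Lahiri (2019) concern deterministic penalties. Choudhury and Das (2025) treat a data-dependent penalty: they bootstrap the cross-validated Lasso and repeat the cross-validation in each resample. We know of no earlier analysis of the coverage of (2) and (3).

First, our failures occur at a fixed distribution. They differ from the known failures of uniformity, which rely on coefficients that drift to zero with $n$ (Pötscher, 2009; Pötscher and Schneider, 2009). The mechanism in Theorem 2.1 is the familiar winner's curse; see Andrews, Kitagawa and McCloskey (2024). What is new is that a single Lasso penalty can produce it.

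Second, we find the order of the heteroscedasticity that the tuned adaptive Lasso tolerates. It is classical that extra orthogonality conditions can improve on least squares under heteroscedasticity (Cragg, 1983). Wagener and Dette (2012) show that the unweighted adaptive Lasso is then inefficient, but still selects correctly with suitable deterministic penalties. We show that tuning for risk can destroy both selection and coverage. Yang (2005) proves a related conflict between consistent selection and minimax risk, whereas ours concerns the risk at a single distribution.

Third, we characterize the quadratic criteria that always produce a diverging penalty for the adaptive Lasso.

### 1.3 Outline of the Paper

Section 2 treats the Lasso. Section 3 treats the adaptive Lasso: the limit problem, the examples, the matching bound and the repair, in that order. Section 4 concludes.

## 2 Bootstrap Tuning for the Lasso Estimator

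The following assumption is in force throughout.

**Assumption 2.1.** *The pairs $(y_t,x_t)$ are independent and identically distributed with finite fourth moments, $E[x_t\epsilon_t]=0$, and $C=E[x_tx_t']$ is positive definite.*

We write $\Omega=E[\epsilon_t^2x_tx_t']$ and $W_n=n^{-1/2}\sum_tx_t\epsilon_t$. Its bootstrap analogue is $W_n^*=n^{-1/2}\sum_tx_t^*(y_t^*-x_t^{*\prime}\hat\beta^{LS})$.

Three conventions make (2) well defined.

- A resampled design can be singular, so we set $T_n^*=0$ unless $\hat C/2\preceq\hat C^*\preceq2\hat C$; compare Gonçalves and White (2005). In Theorems 2.1 and 3.1 the excluded resamples have exponentially small probability.
- An infinite adaptive weight fixes the coordinate at the center of its penalty.
- $\hat\lambda_n$ may be any measurable choice at which $\phi_n$ is within $1/n$ of its infimum.

Camponovo also proposes to optimize over $a_n$. We keep $a_n$ deterministic, as his theorem requires.

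**Theorem 2.1.** *Consider the Lasso. For all $\alpha,\eta\in(0,1)$ and $\Lambda>0$, there is a finitely supported distribution that satisfies Assumption 2.1 and $E[\epsilon_t\mid x_t]=0$, and for which*

$$\limsup_{n\to\infty}P(\beta\in I_n(\hat\lambda_n))\le\eta.$$

*Its dimension is at most $c\log(2/\eta)$, where $c$ depends only on $\alpha$.*

*Proof.* The construction has three large parameters $J$, $R$ and $\gamma$, chosen in this order.

*Step 1: the model.* Let $p=2J+2$ and $\beta=(1,1,0,\dots,0)'$. Put

$$k_j=R^{6j},\qquad k_j'=R^{6j+8},\qquad\bar\nu=R^{6J+7},\qquad\sigma=\Lambda/(2\bar\nu).$$

Write a generic vector as $\vartheta=(b_1,b_2,u_1,v_1,\dots,u_J,v_J)'$. Let $x_t$ be uniform on the $p$ vectors $x$ for which $x'\vartheta/\sqrt p$ is one of the linear forms

$$f_0=\frac{b_1-b_2}{\sqrt2}+\sum_jw_j\big(\mathbb I(j>1)k_ju_j-k_j'v_j\big),\qquad f_0'=\bar\nu(b_1+b_2),\qquad f_j^\pm=\frac{k_ju_j\pm k_j'v_j}{\sqrt2}.$$

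The weights $w_j>0$ are chosen in Step 2. The form $\vartheta'C\vartheta=f_0^2+f_0'^2+\sum_j(k_j^2u_j^2+k_j'^2v_j^2)$ is positive definite.

Call the observations associated with $f_j^+$ group $j$. In these $J$ groups let $\epsilon_t=\sqrt2\sigma e_t$, and elsewhere let $\epsilon_t=0$. Here $e_t$ is independent of $x_t$ and takes two values, with mean $0$, variance $1$ and skewness $\gamma\ge1$. Thus $e_t^2=1+\gamma e_t$ and $Ee_t^4=1+\gamma^2$.

Let $\zeta_{n,j}$ be $\sqrt{p/n}$ times the sum of the $e_t$ in group $j$. Then $\zeta_n$ converges in law to $G\sim N(0,I_J)$, and $W_n'\vartheta=\sigma\sum_j(k_ju_j+k_j'v_j)\zeta_{n,j}$.

Set $\nu=\lambda/(2\sigma\sqrt n)\in[0,\bar\nu]$. With probability tending to one, simultaneously for all $\nu$, $T_n(\lambda)$ minimizes

$$\tfrac12\vartheta'\hat C\vartheta-W_n'\vartheta+\sigma\nu\Big(b_1+b_2+\sum_j(|u_j|+|v_j|)\Big). \tag{4}$$

Let $\operatorname{st}(z,a)=\operatorname{sgn}(z)(|z|-a)_+$. If $\hat C$ is replaced by $C$, the minimizer of (4), divided by $\sigma$, satisfies

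$$f_0=0,\qquad b_1+b_2=-\nu/\bar\nu^2,\qquad k_ju_j=\operatorname{st}(\zeta_{n,j},\nu/k_j),\qquad k_j'v_j=\operatorname{st}(\zeta_{n,j},\nu/k_j').$$

Its squared norm is $\Psi(\nu,\zeta_n)$, where

$$\Psi(\nu,z)=\Big(\sum_jw_jh_j(z_j)\Big)^2+\frac{\nu^2}{2\bar\nu^4}+\sum_j\Big(\frac{\operatorname{st}(z_j,\nu/k_j)^2}{k_j^2}+\frac{\operatorname{st}(z_j,\nu/k_j')^2}{k_j'^2}\Big)$$

and $h_j=\operatorname{st}(\cdot,\nu/k_j')-\mathbb I(j>1)\operatorname{st}(\cdot,\nu/k_j)$. Each $h_j$ is odd and 1-Lipschitz. By strong convexity, $\|T_n(\lambda)\|^2/\sigma^2=\Psi(\nu,\zeta_n)+o_P(1)$, uniformly in $\nu$.

*Step 2: $J$ tied minima.* Let $\Phi(\nu)=E\Psi(\nu,G)$. As $R\to\infty$, we have $\Phi(\nu)=\sum_jw_j^2Eh_j(G_j)^2+o(1)$, uniformly in $\nu$. Cover $[0,\bar\nu]$ by $\mathcal I_1=[0,R^{13}]$ and $\mathcal I_j=[R^{6j+1},R^{6j+7}]$, $2\le j\le J$. Uniformly on $\mathcal I_j$, $h_j$ tends to the identity on compact sets. At the point $R^{6j+4}\in\mathcal I_j$, every other $h_i$ tends to zero.

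Fix a small $a>0$ and let $(w_j^2)_j$ range over $[1-a,1+a]^J$. For large $R$, the continuous function $\min_{\mathcal I_j}\Phi-1$ is negative when $w_j^2=1-a$ and positive when $w_j^2=1+a$. By the Poincaré–Miranda theorem, the weights can be chosen so that $\min_{\mathcal I_j}\Phi=1$ for every $j$. Let $\nu_j\in\mathcal I_j$ attain this minimum, and let $a\to0$ slowly as $R\to\infty$.

Put $\mathcal N=\{\nu:\Phi(\nu)\le1+1/R\}$. On $\mathcal N\cap\mathcal I_j$, the functions $h_i$ with $i\ne j$ tend to zero in Gaussian $L^2$. Being 1-Lipschitz, they also do so on compact sets. Hence, uniformly on $\mathcal N\cap\mathcal I_j$ as $R\to\infty$,

$$\Psi(\nu,z)\to z_j^2\ \text{ on compact sets},\qquad d_i(\nu):=\tfrac12E[\Psi(\nu,G)(G_i^2-1)]\to\mathbb I(i=j). \tag{5}$$

*Step 3: the bootstrap criterion.* In this step $c_0$ and $c_1$ are absolute constants, while $c_2$ denotes constants that may depend on $J,R,\Lambda$ but not on $\gamma$.

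With probability tending to one, the threshold $a_n$ identifies the zero coefficients. Then $T_n^*(\lambda)$ minimizes (4) with $\hat C^*$ and $W_n^*$, except on a set of resamples whose probability is exponentially small by Hoeffding's inequality. All squared norms involved are $O(n)$, so we may ignore that set.

The model is saturated. Therefore $W_n^*$ has the same form as $W_n$, with $\zeta_j^*$ equal to $\sqrt{p/n}$ times the sum of the resampled, group-centered $e_t$ of group $j$. Let $\pi^*$ be the vector of resample frequencies of the $p$ design points, and let $\pi=(1/p,\dots,1/p)$. The sequence $X_n=(nE^*\|\pi^*-\pi\|^2)^{1/2}$ is tight, and its law does not depend on $\gamma$. Given $\pi^*$, the $\zeta_j^*$ are independent.

Put $\kappa_n=\gamma\sqrt{p/n}$. Since $e_t^2=1+\gamma e_t$, the sample variance of the $e_t$ in group $j$ is

$$s_j^2=1+\kappa_n\zeta_{n,j}+o_P(n^{-1/2}). \tag{6}$$

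Replacing $\hat C^*$ by $C$ moves the minimizer by at most $c_2\|\pi^*-\pi\|(1+\|\zeta^*\|)$. Also $E^*[\|\zeta^*\|^2\mid\pi^*]\le p\max_js_j^2$. So $\phi_n/\sigma^2$ differs from $E^*\Psi(\nu,\zeta^*)$ by at most $c_2X_n/\sqrt n+o_P(n^{-1/2})$.

We next use an inequality of Rio (2009). A sum of $m$ independent copies of a centered variable $\xi$ with variance $s^2$ can be coupled with $N(0,ms^2)$ at $L^2$ distance at most $c_0(E\xi^4)^{1/2}/s$. With probability tending to one, we can therefore couple $\zeta_j^*$ with $s_jG_j$, given $\pi^*$, at distance at most

$$\varrho=2c_0\kappa_n+c_2\|\pi^*-\pi\|.$$

Expand $\Psi$ into a constant, squares $f(z_j)^2$, and products $f(z_i)\tilde f(z_j)$ with $i\ne j$. All the functions $f$ are odd and 2-Lipschitz. Each product has conditional mean $O(\varrho^2)$ under $\zeta^*$, and mean zero under the Gaussian law. For each square, the two means differ by at most $4\varrho(\|f(s_jG_j)\|_{L^2}+\varrho)$. On $\mathcal N$, these $L^2$ norms sum to at most $2+o_P(1)$ when $R$ is large.

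Finally, differentiating the Gaussian density with respect to the variances gives

$$E\Psi(\nu,(s_jG_j)_j)=\Phi(\nu)+\sum_id_i(\nu)(s_i^2-1)+O_P(1/n).$$

Together with (6), this yields, uniformly on $\mathcal N$,

$$\Big|\phi_n/\sigma^2-\Phi(\nu)-\kappa_n\sum_id_i(\nu)\zeta_{n,i}\Big|\le\kappa_n\big(c_1+c_2X_n/\gamma+o_P(1)\big). \tag{7}$$

The same estimates show that $\phi_n/\sigma^2\to\Phi$ uniformly on $[0,\bar\nu]$. So the selected value $\hat\nu$ lies in $\mathcal N$ with probability tending to one.

*Step 4: coverage.* Let $\hat\nu\in\mathcal I_{\hat\jmath}$. Since $\Phi(\hat\nu)\ge1=\Phi(\nu_j)$ for every $j$, (7) gives

$$\sum_id_i(\hat\nu)\zeta_{n,i}\le\min_j\sum_id_i(\nu_j)\zeta_{n,i}+2c_1+2c_2X_n/\gamma+o_P(1).$$

Let $z_\alpha$ be the $\alpha$-quantile of $|G_1|$. Choose $J$, of order $\log(2/\eta)$, so that $\min_jG_j<-z_\alpha-2c_1-4$ with probability at least $1-\eta/2$. Then take $R$ large, and finally $\gamma$ large. By (5), the following hold together with limiting probability at least $1-\eta$:

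$$\zeta_{n,\hat\jmath}\le-z_\alpha-3,\qquad\|T_n(\hat\lambda_n)\|\ge\sigma(z_\alpha+2),\qquad r_n(\hat\lambda_n)\le\sigma(z_\alpha+1).$$

The last inequality uses that the bootstrap law of $\zeta^*$ tends to that of $G$. On this event the ball misses $\beta$. □

**Remark 1.** This example is built on exact ties. Its matrix $\Omega$ is singular, which Camponovo's assumptions allow. The examples of the next section have neither feature.

## 3 Bootstrap Tuning for the Adaptive Lasso Estimator

### 3.1 The Limit Problem

In this section we add the following condition.

**Assumption 3.1.** *The matrix $\Omega$ is positive definite, and the sets $A=\{i:\beta_i\ne0\}$ and $N=\{i:\beta_i=0\}$ are nonempty.*

Order the coordinates as $(A,N)$, and define

$$V=C^{-1}\Omega C^{-1},\qquad B=C_{AA}^{-1}C_{AN},\qquad H=C_{NN}-C_{NA}B,$$

$$D=\begin{pmatrix}-B\\ I\end{pmatrix},\qquad O(z)=\begin{pmatrix}z_A+Bz_N\\0\end{pmatrix},\qquad\mu=\frac12\begin{pmatrix}C_{AA}^{-1}(1/\beta_i)_{i\in A}\\0\end{pmatrix}\ne0.$$

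Then $z=O(z)+Dz_N$, and the two blocks of $CD$ are $0$ and $H$. Let $Z$ and $Z^*$ be independent $N(0,V)$ vectors. In the limit problem, $E^*$ and $P^*$ integrate over $Z^*$ only. The vector $O(Z)$ is the limiting error of least squares on the true support.

For $\theta\in[0,\infty)$ and $S\subset N$, put

$$t=\arg\min_v\ \tfrac12(v-Z_N)'H(v-Z_N)+\theta\sum_{j\in N}\frac{|v_j|}{|Z_j|}, \tag{8}$$

$$t^*=\arg\min_v\ \tfrac12(v-Z_N^*)'H(v-Z_N^*)+\theta\sum_{j\in N}\frac{|v_j+Z_j\mathbb I(j\in S)|}{|Z_j+Z_j^*|}. \tag{9}$$

For use in Section 3.4, we allow the more general criterion $\phi_n(\lambda)=E^*[T_n^*(\lambda)'Q_nT_n^*(\lambda)]$. Here $Q_n$ converges in probability to a symmetric positive definite matrix $Q$. The rule (2) has $Q_n=I$.

The next lemma is a version of the argument of Knight and Fu (2000) that covers all penalties at once.

**Lemma 3.1.** *Let Assumptions 2.1 and 3.1 hold. After a change of probability space that preserves the law of each sample, the following is true almost surely. For any $\lambda_n\in[0,\Lambda\sqrt n]$, every subsequence has a further subsequence along which $\lambda_n/2\to\theta\in[0,\infty]$, $\lambda_n/\sqrt n\to\ell$, the support of $\hat\beta(\lambda_n)$ is $A\cup S$ for a fixed $S\subset N$, and*

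$$T_n(\lambda_n)\to T=O(Z)+Dt-\ell\mu,\qquad T_n^*(\lambda_n)\Rightarrow T^*=O(Z^*)+Dt^*-\ell\mu.$$

*The second limit holds in bootstrap law, and second moments converge. If $\theta=\infty$, then $S=\emptyset$ and $t=t^*=0$. If $\theta<\infty$, then $\ell=0$, the vectors $t$ and $t^*$ are given by (8) and (9), and*

$$\operatorname{supp}t\subset S\subset\{j:|(H(Z_N-t))_j|=\theta/|Z_j|\}. \tag{10}$$

*Proof.* Let $Z_n=\sqrt n(\hat\beta^{LS}-\beta)$ and $Z_n^*=\sqrt n(\hat\beta^{LS*}-\hat\beta^{LS})$. By Freedman (1981, Theorem 3.1), almost surely $\hat C^*\to C$ in bootstrap probability and $Z_n^*\Rightarrow N(0,V)$. Moreover $E^*\|W_n^*\|^2\to\operatorname{tr}\Omega$. Hence the quadratic Wasserstein distance between the bootstrap law of $W_n^*$ and $N(0,\Omega)$ tends to zero.

Apply Skorokhod's representation to the vector formed by this distance, $E^*\|\hat C^*-\hat C\|$, $\hat C$, $Q_n$ and $Z_n$. We may then assume that all of them converge almost surely, and that every $Z_j$ is nonzero. The rest of the proof concerns a fixed outcome.

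With $\theta_n=\lambda_n/2$, the vector $T_n$ minimizes

$$\tfrac12(u-Z_n)'\hat C(u-Z_n)+\theta_n\sum_i\frac{|u_i+\sqrt n\beta_i|}{|Z_{n,i}+\sqrt n\beta_i|}.$$

The weights on $A$ are bounded, so comparison with $u=0$ shows that $T_n$ is bounded. In particular, the support eventually contains $A$. Pass to a subsequence along which $\theta_n$ and $\lambda_n/\sqrt n$ converge and the support is constant.

Up to additive constants, the terms with $i\in A$ converge to $\ell u_i/(2\beta_i)$. If $\theta<\infty$, the terms with $j\in N$ converge to $\theta|u_j|/|Z_j|$. If $\theta=\infty$, the optimality conditions force $T_{n,j}=0$ eventually. By strong convexity the minimizers converge, and minimizing out $u_A$ gives the formula for $T$. Passing to the limit in the optimality conditions gives (10).

Let $h_i=\sqrt n\hat\beta_i^{LS}\mathbb I(i\in A\cup S)$. The vector $T_n^*$ minimizes

$$\tfrac12(u-Z_n^*)'\hat C^*(u-Z_n^*)+\theta_n\sum_i\frac{|u_i+h_i|}{|Z_{n,i}^*+\sqrt n\hat\beta_i^{LS}|}.$$

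The preceding argument applies whenever $(Z_n^*,\hat C^*)\to(z^*,C)$ with $z_j^*\ne-Z_j$ for all $j\in N$. The extended continuous mapping theorem then gives $T_n^*\Rightarrow T^*$.

It remains to control second moments. Set $v_i=0$ if $i\in A$ and $|Z_{n,i}^*|\le|h_i|/2$, and set $v_i=-h_i$ otherwise. Then $\|v\|\le c(1+\|Z_n^*\|)$. Coordinates of the first kind have bounded weights, and all other penalty terms vanish at $v$. On the retained resamples, comparison with $v$ therefore gives

$$\|T_n^*\|\le c'(1+\|Z_n^*\|)\le c''(1+\|W_n^*\|).$$

The variables $\|W_n^*\|^2$ are uniformly integrable, which completes the proof. □

We call $(\theta,\ell,S)$ a *limit point* of the sequence $\lambda_n$. After passing to a further subsequence, $r_n(\lambda_n)$ converges to an $\alpha$-quantile $r$ of $\|T^*\|$.

Gaussian regression gives $E^*[O(Z^*)_A\mid Z_N^*]=\Gamma Z_N^*$, where $\Gamma=C_{AA}^{-1}(\Omega C^{-1})_{AN}V_{NN}^{-1}$. Put

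$$M=\Gamma'(Q_{AA}B-Q_{AN})=-\Gamma'(QD)_A.$$

The vector $t^*$ depends on $Z^*$ only through $Z_N^*$. So at a limit point, the excess $\Delta=\lim\phi_n(\lambda_n)-E[O(Z)'QO(Z)]$ equals

$$\Delta=\begin{cases}E^*[t^{*\prime}D'QDt^*-2Z_N^{*\prime}Mt^*],&\theta<\infty,\\ \ell^2\mu'Q\mu,&\theta=\infty.\end{cases} \tag{11}$$

The sequence $\lambda_n=n^{1/4}$ has $\Delta=0$. Consequently,

$$\Delta\le0\quad\text{at every limit point of }\hat\lambda_n. \tag{12}$$

### 3.2 Failure under Weak Heteroscedasticity

For $\delta\in(0,1]$ and $K\in(1,\infty]$, let $\mathcal M(p,\delta,K)$ be the class of distributions with $p$ regressors such that:

- Assumptions 2.1 and 3.1 hold, and $E[\epsilon_t\mid x_t]=0$;
- $\sigma^2\le E[\epsilon_t^2\mid x_t]\le(1+\delta)\sigma^2$ for some $\sigma>0$;
- the condition number of $C$ is at most $K$.

A *tuning rule* is any sequence of statistics $\tilde\lambda_n\in[0,\Lambda\sqrt n]$. Its asymptotic risk is $\sup_L\limsup_nE\min(\|T_n(\tilde\lambda_n)\|^2,L)$. We call a rule *efficient* at a given distribution if its asymptotic risk is at most that of every constant penalty. The rule may use knowledge of the distribution.

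**Theorem 3.1.** *Consider the adaptive Lasso. For $\alpha\in(0,1)$ and $K\in(1,\infty]$, there is a constant $c=c(\alpha,K)$ with the following property. Let $\delta\in(0,1]$, let $p$ be even, and put*

$$\eta=\frac{c\,e^{c/\delta}}{\sqrt p}\ \text{ if }K<\infty,\qquad\eta=\frac{c}{\delta^2\sqrt p}\ \text{ if }K=\infty.$$

*Then $\mathcal M(p,\delta,K)$ contains a finitely supported distribution for which:*

*(a) Bootstrap Tuning: The rule (2) satisfies $\limsup_nP(\beta\in I_n(\hat\lambda_n))\le\eta$.*

*(b) Efficient Tuning: Every efficient rule satisfies*

$$\liminf_nP\big(\beta\in I_n(\tilde\lambda_n)\ \text{ and }\ \hat\beta_N(\tilde\lambda_n)\ne0\big)\ge1-\eta.$$

The proof rests on a scalar computation. Let $\zeta$ and $\zeta^*$ be independent standard normal variables, and let $\psi_\theta(z)=z(1-\theta/z^2)_+$. Define

$$\tau=\psi_\theta(\zeta),\qquad\tau^*=\begin{cases}\zeta^*\big(1-\theta/|\zeta^*(\zeta+\zeta^*)|\big)_+,&\zeta^2\le\theta,\\ \psi_\theta(\zeta+\zeta^*)-\zeta,&\zeta^2>\theta.\end{cases} \tag{13}$$

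For $g>0$, put

$$F(\theta)=E[\tau^2-2g\zeta\tau],\qquad F^*(\theta)=E[\tau^{*2}-2g\zeta^*\tau^*].$$

These continuous functions will be the true and the bootstrap excess risks. The next lemma shows that both become negative, but at different penalties.

**Lemma 3.2.** *There is $g_0\in(0,1)$ such that, for $0<g\le g_0$ and $\kappa=e^{-1.1/g}$,*

$$F(2.1/g)\le-\kappa,\qquad F^*(2.5/g)\le-\kappa,\qquad\max\{F(\theta),F^*(\theta)\}\ge-\kappa/10\ \text{ for all }\theta\ge0.$$

*Proof.* We have $\zeta\tau=(\zeta^2-\theta)_+$ and $\tau^2=(\zeta^2-\theta)_+^2/\zeta^2$. Integrating against the $\chi_1^2$ density gives, as $\theta\to\infty$,

$$E\zeta\tau\sim\frac{4e^{-\theta/2}}{\sqrt{2\pi\theta}},\qquad\frac{E\tau^2}{E\zeta\tau}\sim\frac4\theta. \tag{14}$$

Let $\tau^\circ$ be given by the first formula for $\tau^*$ in (13), for all values of $\zeta$. Write $(\zeta^*,\zeta)=\sqrt X(\cos\omega,\sin\omega)$, where $\omega$ is uniform and $X$ is an independent exponential variable with mean 2. Then

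$$|\zeta^*(\zeta+\zeta^*)|=Xq,\qquad q=\tfrac12\big|1+\sqrt2\cos(2\omega-\pi/4)\big|.$$

The maximum of $q$ is $\bar q=(1+\sqrt2)/2$, and $\cos\omega\ne0$ where it is attained. By the lack of memory of $X$,

$$E\zeta^*\tau^\circ=2E\big[\cos^2\omega\;e^{-\theta/(2q)}\big],\qquad E\tau^{\circ2}=E\Big[\cos^2\omega\;e^{-\theta/(2q)}\frac{X^2}{X+\theta/q}\Big].$$

Given $\omega$, the last fraction has mean $8q/\theta+O(\theta^{-2})$, uniformly in $\omega$. The weight $e^{-\theta/(2q)}$ concentrates on the maximizers of $q$, and $1/(2\bar q)=\sqrt2-1$.

The variables $\tau^*$ and $\tau^\circ$ are bounded by $2|\zeta|+|\zeta^*|$, and they agree unless $\zeta^2>\theta$. Replacing $\tau^\circ$ by $\tau^*$ thus changes the two moments by $O(\theta e^{-\theta/2})$. This is negligible because $\sqrt2-1<1/2$. Therefore

$$E\zeta^*\tau^*=e^{-(\sqrt2-1+o(1))\theta},\qquad\frac{E\tau^{*2}}{E\zeta^*\tau^*}\sim\frac{2+2\sqrt2}{\theta}. \tag{15}$$

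Now let $g\to0$. Since $4/2.1<2$, (14) gives $F(2.1/g)=-e^{-(1.05+o(1))/g}$. Since $(2+2\sqrt2)/2.5<2$ and $2.5(\sqrt2-1)<1.04$, (15) gives $F^*(2.5/g)\le-e^{-1.04/g}$ for small $g$. This proves the first two claims.

For the third claim, choose $\theta_0$ such that $E\tau^{*2}\ge(4.8/\theta)E\zeta^*\tau^*>0$ for $\theta\ge\theta_0$. Then $F^*>0$ on $[\theta_0,2.35/g]$. On $[0,\theta_0]$, $E\tau^{*2}$ is bounded away from zero and $E\zeta^*\tau^*$ is bounded, so $F^*>0$ there for small $g$. For $\theta\ge2.35/g$, we have

$$F(\theta)\ge-2gE\zeta\tau\ge-e^{-1.175/g}\ge-\kappa/10.\qquad\square$$

*Proof of Theorem 3.1. Step 1: the model.* Let $m=p/2$ and $\rho=\delta/(2+\delta)$. Let $u\in\{\pm1\}^m$ and $\chi,e\in\{\pm1\}$ be independent and uniform. For constants $b,s>0$, set

$$x_A=u,\qquad x_N=(b+s\chi)u,\qquad\epsilon=\sqrt{1+\rho\chi}\;e,\qquad\beta_A=(1,\dots,1)',\qquad\beta_N=0.$$

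The ratio of the two error variances is $1+\delta$. The matrix $C$ consists of $m$ copies of the $2\times2$ block with rows $(1,b)$ and $(b,b^2+s^2)$. Thus $B=bI$ and $H=s^2I$. Put

$$k=\frac{1+b^2}{s^2},\qquad g=\frac{\rho bs}{1+b^2}.$$

If $K<\infty$, take $s=1$, and take $b\le g_0$ so small that the condition number is at most $K$. Then $1\le k\le2$ and $\delta b/6\le g\le g_0$. If $K=\infty$, take $b=1$ and $s=2g_0/\rho$. Then $g=g_0$ and $k=\rho^2/(2g_0^2)$. In both cases, with $\kappa$ as in Lemma 3.2, it suffices to prove the claims for

$$\eta=\frac{c(\alpha)(1+k)}{k\kappa\sqrt m}. \tag{16}$$

Let $o_j$ be the $j$th coordinate of $O(Z)_A$, and let $\zeta_j$ be the $j$th coordinate of $sZ_N$. They are the limits of the normalized sums of $u_j\epsilon$ and of $\chi u_j\epsilon$. So the pairs $(o_j,\zeta_j)$ are independent and bivariate normal, with unit variances and correlation $\rho$.

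Problems (8) and (9) separate over the coordinates. Their solutions are $t_j=\tau_j/s$ and $t_j^*=\tau_j^*/s$, with $\tau_j$ and $\tau_j^*$ as in (13). There is one exception. If $\theta=\zeta_j^2$, which holds for at most one $j$, then (10) allows $j\in S$. In that case $t^*$ is the left limit in $\theta$ of the stated solution, and the suprema below cover it.

For $\theta<\infty$ we obtain

$$\|T\|^2=\sum_j\big(o_j^2-2(b/s)o_j\tau_j+k\tau_j^2\big),$$

and the same formula with stars gives $\|T^*\|^2$. For a fixed $\theta$, their unconditional means are $m+mkF(\theta)$ and $m+mkF^*(\theta)$.

*Step 2: uniform fluctuations.* Let $\xi$ be the largest of the four quantities

$$\sup_\theta\big|\|T\|^2-m-mkF(\theta)\big|,\qquad\sup_\theta\big|E^*\|T^*\|^2-m-mkF^*(\theta)\big|,$$

$$\sup_\theta\Big(\frac{\operatorname{Var}^*\|T^*\|^2}{\min(\alpha,1-\alpha)}\Big)^{1/2},\qquad\big|\|O(Z)\|^2-m\big|+\frac{(\mu'O(Z))^2}{\|\mu\|^2}.$$

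We claim that $E\xi\le c(\alpha)(1+k)\sqrt m$.

We use the following maximal inequality. Let $X_j(\theta)$ be independent and identically distributed processes whose supremum norm and total variation are at most $Y_j$. Then

$$E\sup_\theta\Big|\sum_{j\le m}\big(X_j(\theta)-EX_j(\theta)\big)\Big|\le c\,(mEY_1^2)^{1/2}.$$

To see this, write each process as a difference of monotone processes. A monotone family is a VC-subgraph class, so Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996) apply.

As functions of $\theta$, $\tau_j$ is monotone and $\tau_j^*$ has two monotone pieces. They are bounded by $|\zeta_j|$ and $2|\zeta_j|+|\zeta_j^*|$, respectively. The inequality therefore bounds the first two quantities, with $Y_j=c(1+k)(1+o_j^2+\zeta_j^2)$. For the third, independence gives $\operatorname{Var}^*\|T^*\|^2\le c(1+k)^2\sum_j(1+\zeta_j^4)$. The fourth has mean at most $\sqrt{2m}+1$. This proves the claim.

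Put $a=mk\kappa$ and $\mathcal G=\{\xi\le a/10\}$. By Markov's inequality, $P(\mathcal G^c)$ is at most of the order (16). By Chebyshev's inequality, $|r^2-E^*\|T^*\|^2|\le\xi$ at every limit point with $\theta<\infty$.

*Step 3: proof of (a).* Work on $\mathcal G$, and take any limit point of $\hat\lambda_n$. Comparison with the constant penalty $5/g$, for which $\theta=2.5/g$, gives

$$E^*\|T^*\|^2\le m-0.9a.$$

By (11), this forces $\theta<\infty$. It also gives $F^*(\theta)\le-0.8\kappa$, so Lemma 3.2 yields $F(\theta)\ge-\kappa/10$. Hence

$$\|T\|^2\ge m-0.2a>m-0.8a\ge r^2.$$

This holds at every limit point, so on $\mathcal G$ the ball misses $\beta$ for all large $n$. Fatou's lemma proves (a).

*Step 4: proof of (b).* Let $a_0=-mk\inf F\ge a$. An efficient rule has asymptotic risk at most $m-a_0$. At every limit point of any rule, $\|T\|^2\ge m-a_0-\xi$. If $t=0$, and in particular if $\theta=\infty$, the fourth quantity in $\xi$ gives the stronger bound $\|T\|^2\ge m-\xi$.

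Define

$$X_n=\min(\|T_n(\tilde\lambda_n)\|^2,m)-m+a_0+\xi.$$

Then $X_n\ge-m$, $\liminf X_n\ge0$ almost surely, and $\limsup EX_n\le E\xi$. It follows that $\limsup EX_n^+\le E\xi$. Therefore

$$\limsup_nP\big(\|T_n(\tilde\lambda_n)\|^2>m-a/2\big)\le2E\xi/a. \tag{17}$$

On $\mathcal G$, consider a limit point with $\|T\|^2\le m-a/2$. It has $t\ne0$ and $\theta<\infty$. It also has $F(\theta)\le-0.4\kappa$, so Lemma 3.2 yields $F^*(\theta)\ge-\kappa/10$. Hence $r^2\ge m-0.3a>\|T\|^2$.

Thus on $\mathcal G$, for all large $n$, the inequality $\|T_n(\tilde\lambda_n)\|^2\le m-a/2$ implies both coverage and a false selection. Together with (17), this proves (b). □

**Remark 2.** The example is an ordinary two-group regression. With $b=s=1/2$, the irrelevant regressors are the interactions of $u$ with the dummy variable of the noisier group. Then $k=5$ and $g=\rho/5$, and the proof applies whenever $\rho\le5g_0$.

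**Remark 3.** Two effects combine in part (a). First, heteroscedasticity correlates $O(Z)$ with $Z_N$. A small false coefficient then brings a linear gain at a quadratic cost. Second, the bootstrap weights involve $Z_j+Z_j^*$, so false selections are more frequent in the resamples than in the data. This is the gap between the exponents in (14) and (15). The bootstrap consequently reports a gain at penalties where the estimator has almost none.

### 3.3 Sharpness of the Threshold

We now show that exponentially many regressors are needed for a failure when the condition number is bounded.

**Theorem 3.2.** *Consider the adaptive Lasso with the rule (2). For every $K<\infty$ there is a constant $c=c(K)$ such that, for all $\alpha\in(0,1)$, $\delta\in(0,1]$ and all distributions in $\mathcal M(p,\delta,K)$,*

$$\limsup_n\Big(\big|P(\beta\in I_n(\hat\lambda_n))-\alpha\big|+P\big(\operatorname{supp}\hat\beta(\hat\lambda_n)\ne A\big)\Big)\le c\,p\,e^{-1/(c\delta)}.$$

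*Proof.* Constants $c$ depend only on $K$. We may assume that $\delta$ is small, since otherwise the bound is trivial for a large enough $c$. Multiplying $x_t$ and $\epsilon_t$ by scalars only rescales the limit problem. So we may also assume that $I\preceq C\preceq KI$ and $C\preceq\Omega\preceq(1+\delta)C$. Then

$$I\preceq H\preceq KI,\qquad H^{-1}\preceq V_{NN}\preceq(1+\delta)H^{-1},\qquad\|M\|\le\delta K^3.$$

Write $z=Z_N$, $X=Z_N^*$ and $U=HX$. We have $1\le\operatorname{Var}U_j\le2K$ and $\operatorname{Cov}(U_j,X_j)\ge1-\delta K\ge0$. The conditional variance of $X_j$ given the other coordinates is at least $1/K$.

Let $L\ge4\sqrt K$, to be chosen below, and put $\pi_L=pe^{-L^2/(4K)}$. We work on the event $\|Hz\|_\infty\le L$, whose probability is at least $1-2\pi_L$.

Take a limit point of $\hat\lambda_n$. If $\theta=\infty$, then (11) and (12) give $T=O(Z)$ and $T^*=O(Z^*)$. Suppose from now on that $\theta<\infty$, and put

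$$\mathcal E=E^*\|t^*\|^2,\qquad\mathcal S=E^*|S\cup\operatorname{supp}t^*|.$$

The first two steps show that

$$\mathcal S\le c(L^2\mathcal E+\pi_L). \tag{18}$$

When we consider a single coordinate $j$, symmetry allows us to assume that $z_j>0$.

*Step 1: coordinates outside $S$.* Let $w_j=\theta/|z_j+X_j|$. The optimality conditions for (9) give

$$|U_j-(Ht^*)_j|\le w_j,\qquad\text{with equality if }j\notin S\text{ and }t_j^*\ne0. \tag{19}$$

At most $K^2L^2\|t^*\|^2$ coordinates satisfy $|(Ht^*)_j|\ge1/L$. Writing $p_j^\pm=P^*(|U_j|\ge w_j\pm1/L)$, we deduce that

$$\sum_jp_j^+\le K^2L^2\mathcal E,\qquad E^*|\operatorname{supp}t^*\setminus S|\le K^2L^2\mathcal E+\sum_jp_j^-.$$

It remains to compare $p_j^-$ with $p_j^+$. The event defining $p_j^-$ implies that $(|U_j|+1/L)(z_j+|X_j|)\ge\theta$. The pair $(U_j,X_j)$ is centered normal with nonnegative correlation. Any event determined by $(|U_j|,|X_j|)$ therefore has at least a quarter of its probability in the positive quadrant. Hence $p_j^-\le4P^*(\mathcal A_j)+P^*(|U_j|>L)$, where

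$$\mathcal A_j=\{0\le U_j\le L,\ X_j\ge0,\ (U_j+1/L)(z_j+X_j)\ge\theta\}.$$

Write $X_j=aU_j+X^\perp$, with $a\ge0$ and $X^\perp$ independent of $U_j$. Increase $U_j$ by $2/L$ while keeping $X^\perp$ fixed. This maps $\mathcal A_j$ into the event defining $p_j^+$, and it lowers the density of $U_j$ by a factor of at most $e^4$. Thus $p_j^-\le4e^4p_j^++2e^{-L^2/(4K)}$. Summing over $j$ gives

$$E^*|\operatorname{supp}t^*\setminus S|\le c(L^2\mathcal E+\pi_L).$$

*Step 2: coordinates in $S$.* Suppose first that $\theta\le2$. By nonnegative correlation, the event $\{U_j\ge3,X_j\ge1\}$ has probability at least $1/c$. On it, (19) gives $|(Ht^*)_j|\ge1$. Hence $|S|\le|N|\le c\mathcal E$.

Suppose now that $\theta>2$. Split $S$ into $S_1=\{j\in S:|z_j|>1/L\}$ and $S_2=S\setminus S_1$.

Take $j\in S_1$ and condition on the $X_i$ with $i\ne j$. Put $y=z_j+X_j$ and $v=z_j+t_j^*$. After minimizing out the other coordinates in (9), we see that $v$ minimizes $f(y-v)+\theta|v|/|y|$. Here $f$ is a convex function that does not depend on $y$.

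If $y>0$ and $v>0$, then $\theta/y\in\partial f(y-v)$. By monotonicity of $\partial f$, any two such pairs with $y_1<y_2$ satisfy $v_2-v_1\ge y_2-y_1$. The inequality $|t_j^*|<1/L$ forces $v>0$. So the set of $y>0$ for which it holds has diameter at most $2/L$. Since $P^*(y\le0)\le1/2$, we get

$$P^*(|t_j^*|<1/L)\le\tfrac12+\sqrt K/L\le\tfrac34.$$

Therefore $|S_1|\le4L^2\mathcal E$.

For $j\in S_2$, the weight $\theta/|z_j|$ exceeds $2L$. The optimality conditions for (8) give

$$\|t\|^2\le t'Ht=\sum_{j\in S}\Big(t_j(Hz)_j-\frac{\theta|t_j|}{|z_j|}\Big)\le L\sum_{j\in S_1}|t_j|.$$

Hence $\|t\|^2\le L^2|S_1|$. By (10), every $j\in S_2$ has $|(Ht)_j|\ge L$. It follows that $|S_2|\le K^2|S_1|$, and (18) is proved.

*Step 3: conclusion.* Let $Y=M'X$. Its coordinates are centered normal with variances at most $c\delta^2$. We use (11), (12), $D'D\succeq I$ and the Cauchy–Schwarz inequality to get

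$$\mathcal E\le2E^*[Y't^*]\le2\mathcal E^{1/2}\Big(E^*\sum_{j\in\operatorname{supp}t^*}Y_j^2\Big)^{1/2}.$$

Truncate each $Y_j$ at $L$ standard deviations and apply (18). This gives

$$\mathcal E\le c\delta^2(L^2\mathcal S+\pi_L)\le c_*\delta^2L^2(L^2\mathcal E+\pi_L),$$

where $c_*$ depends only on $K$. Choose $L$ by $c_*\delta^2L^4=1/2$, which is admissible for small $\delta$. Then $L^2\mathcal E\le\pi_L$, and (18) gives $\mathcal S\le c\pi_L$. With this choice, $\pi_L\le pe^{-1/(c\delta)}$.

If $c\pi_L\ge1$, there is nothing to prove. Otherwise $S=\emptyset$, $T=O(Z)$ and $P^*(T^*\ne O(Z^*))\le c\pi_L$, at every limit point. Thus $r$ lies between the quantiles of $\|O(Z)\|$ at the levels $\alpha\pm c\pi_L$, read as $0$ or $\infty$ outside $(0,1)$. The distribution function of $\|O(Z)\|$ is continuous and strictly increasing on $[0,\infty)$. Fatou's lemma now gives both claims. □

Theorems 3.1 and 3.2 together locate the threshold.

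**Corollary 3.1.** *Fix $\alpha\in(0,1)$ and $K\in(1,\infty)$. Let $p\to\infty$ through even integers, with $\delta_p\in(0,1]$. For the adaptive Lasso with the rule (2),*

$$\inf_{\mathcal M(p,\delta_p,K)}\ \liminf_{n\to\infty}P(\beta\in I_n(\hat\lambda_n))\longrightarrow\begin{cases}\alpha&\text{if }\delta_p\log p\to0,\\0&\text{if }\delta_p\log p\to\infty.\end{cases}$$

### 3.4 A Modified Tuning Criterion

By (11), the source of the failure is the matrix $M$. We can remove it by changing the norm in the criterion, while leaving the ball (3) unchanged.

**Theorem 3.3.** *Consider the adaptive Lasso. Let $\hat\lambda_n$ minimize $E^*[T_n^*(\lambda)'Q_nT_n^*(\lambda)]$ over $[0,\Lambda\sqrt n]$, where $Q_n\to Q$ in probability and $Q$ is symmetric positive definite.*

*(a) Validity: Let Assumptions 2.1 and 3.1 hold. Suppose that $QC^{-1}$ is diagonal, or that $\Omega$ is proportional to $C$. Then $\hat\lambda_n\to\infty$ and $\hat\lambda_n/\sqrt n\to0$ in probability. Moreover, $P(\operatorname{supp}\hat\beta(\hat\lambda_n)=A)\to1$ and $P(\beta\in I_n(\hat\lambda_n))\to\alpha$.*

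*(b) Converse: Let $Q_n=Q$, and let $C$ be a positive definite matrix such that $QC^{-1}$ is not diagonal. For every $\delta\in(0,1]$, there is a distribution in $\mathcal M(p,\delta,\infty)$ with $x_t\sim N(0,C)$ for which $\hat\lambda_n=O_P(1)$.*

*Proof.* (a) If $QC^{-1}$ is diagonal, then $(QD)_A=0$ because $(CD)_A=0$. If $\Omega$ is proportional to $C$, then $\Gamma=0$. In either case $M=0$.

When $\theta<\infty$, the equality $t^*=0$ requires $|(HZ_N^*)_j|\le\theta/|Z_j+Z_j^*|$ for all $j\in N$. This fails with positive probability, so (11) gives $\Delta>0$. By (12), every limit point has $\theta=\infty$ and $\ell=0$. The claims now follow from Lemma 3.1.

(b) Choose $j$ such that the $j$th column of $QC^{-1}$ has a nonzero off-diagonal entry. Take $\beta$ with $N=\{j\}$. Then $D$ is proportional to the $j$th column of $C^{-1}$, so $v=-C_{AA}^{-1}(QD)_A$ is nonzero.

Put $f(x)=(v'x_A)(D'x)$, which has mean zero. Given $x_t$, let $\epsilon_t$ be centered normal with variance $1+\rho\operatorname{sgn}f(x_t)$, where $\rho=\delta/(2+\delta)$. Then

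$$M=\frac{E[\epsilon_t^2f(x_t)]}{HV_{jj}}=\frac{\rho E|f(x_t)|}{HV_{jj}}>0.$$

Fix $Z_j$, and put $X=Z_j^*$ and $Y=H|X(Z_j+X)|$. For $\theta>HZ_j^2$, we have $S=\emptyset$ and $t^*=Xw$, where $w=(1-\theta/Y)_+$. Let $a=\min\{M/(D'QD),1/2\}$ and $\Upsilon(y)=E^*[X^2\mathbb I(Y>y)]$. If $\Delta\ge0$, then

$$2aE^*[X^2w]\le E^*[X^2w^2]\le aE^*[X^2w]+\Upsilon\Big(\frac\theta{1-a}\Big).$$

It follows that

$$\Upsilon\Big(\frac\theta{1-a}\Big)\ge aE^*[X^2w]\ge\frac{a^2}2\,\Upsilon\Big(\frac\theta{1-a/2}\Big).$$

If this held for all large $\theta$, the positive function $\Upsilon$ would decay at most polynomially. But $\Upsilon$ decays exponentially. So some finite $\theta$ has $\Delta<0$, and by (11) no limit point of $\hat\lambda_n$ has $\theta=\infty$. Thus $\hat\lambda_n$ is almost surely bounded on the space of Lemma 3.1. □

**Remark 4.** The choice $Q_n=\hat C$ always satisfies the condition in part (a). It replaces (2) by the bootstrap prediction error

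$$E^*\sum_{t=1}^n\big(x_t'(\tilde\beta^*(\lambda)-\hat\beta^{LS})\big)^2,$$

and it needs no additional resampling. This choice is essentially forced. Indeed, suppose that the graph of the nonzero entries of $C$ is connected. Since $Q$ is symmetric, $QC^{-1}$ is then diagonal only if $Q$ is proportional to $C$.

**Remark 5.** Our results do not contradict the good coverage that Camponovo (2014) finds by simulation with $p=10$. By part (a), the rule (2) is valid for the adaptive Lasso when $C$ is diagonal or the errors are homoscedastic. The dimensions that our proof of Theorem 3.1 requires are very large, and we have not tried to optimize its constants.

## 4 Concluding Remarks

Under their original assumptions, the consistency theorems for the modified pairs bootstrap cannot be extended to give valid confidence balls after tuning by bootstrap mean squared error. For the Lasso, tied minima can push the coverage arbitrarily close to zero. For the adaptive Lasso with a bounded condition number, the method tolerates relative differences of order $1/\log p$ in the error variance, and in the worst case no larger order. A more accurate estimate of the Euclidean risk would not help, because efficient rules also lose the nominal coverage and the selection property. Tuning in the prediction norm restores both under Assumption 3.1.

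Two questions remain open. Without a bound on the condition number, we have shown failure when $\delta^4p\to\infty$, but we have not proved validity when $\delta^4p\to0$. Also, our limits let $n\to\infty$ before $p$ grows, and we have not treated $p$ growing with $n$.
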